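# Learnable Pattern Languages Over Groups Need Not Be Iteratively Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölzl, Jain and Stephan asked whether the class of all pattern languages over an automatic group is iteratively learnable whenever it is explanatorily learnable. This article gives a negative answer. An explicit automatic group of nilpotency class two is constructed whose pattern languages are explanatorily learnable, but for which no learner can forget a single datum as long as the data come from a certain infinite pattern language. Patterns with four variable occurrences suffice for this. With two variable occurrences, the least possible number, there is still no iterative learner, no learner with bounded example memory and, in any automatic presentation, no automatic learner. In contrast, the answer is positive for Abelian automatic groups and for finitely generated automatic groups. It remains negative for an automatic group with an Abelian subgroup of index eight.

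## 1 Introduction

In Gold's model of inductive inference [6], a learner is shown the members of an unknown language one after another and must eventually settle on a correct description of it. This is called explanatory learning, or **Ex**-learning. The model lets the learner retain all its data, and much work has examined whether this is necessary. An iterative learner [16] retains only its last hypothesis. A learner with bounded example memory [4, 12] additionally retains a fixed number of data. An automatic learner [9] has its memory updates checked by a finite automaton. Each of these restrictions is known to reduce learning power in general. However, Lange and Wiehagen [11] showed that Angluin's pattern languages [2] have an iterative learner.

Hölzl, Jain and Stephan [8] studied patterns which are evaluated in an automatic group $G$. Let $\mathbf{Pat}(G)$ be the resulting class of languages, and let $\mathbf{Pat}_n(G)$ be the subclass given by patterns with at most $n$ variable occurrences. They proved that $\mathbf{Pat}(G)$ is **Ex**-learnable as soon as all its members have tell-tale sets. Their general learner stores every datum. For $\mathbf{Pat}_n(G)$ with $G$ finitely generated, and for $\mathbf{Pat}(G)$ with $G$ finitely generated and Abelian, they obtained iterative learners. This led them to ask [8, Section 7] whether **Ex**-learnability of $\mathbf{Pat}(G)$ implies iterative learnability for every automatic group $G$.

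This article shows that it does not, and that storing every datum can be unavoidable. Section 3 defines an automatic group $\Gamma$ of nilpotency class two and exponent four. In Section 4, Theorem 9 shows that $\mathbf{Pat}(\Gamma)$ is **Ex**-learnable. Section 5 exhibits an infinite language $L\in\mathbf{Pat}_2(\Gamma)$ and uses it to prove the following.

- After any finite sequence of data from $L$, the memory of any learner for $\mathbf{Pat}_4(\Gamma)$ determines exactly which data have appeared (Theorem 11).
- Any learner for $\mathbf{Pat}_2(\Gamma)$ needs, in the worst case, $n(\ell-\log_2(8n))/2$ bits of memory after at most $2n$ data of length $O(\ell)$ (Theorem 12 and Proposition 13). For $8n\le 2^{\ell/2}$, this is within a constant factor of storing the input.
- $\mathbf{Pat}_2(\Gamma)$ has no iterative **Ex**-learner, none with bounded example memory and no automatic one (Theorem 14).

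These bounds hold for all automatic presentations of $\Gamma$ and all hypothesis spaces, and they do not assume that the learner is recursive. The number two is optimal, since $\mathbf{Pat}_1(G)$ consists of $G$ and the singletons and always has an iterative automatic learner; see [8, Theorem 9].

Section 6 examines which features of the example are needed. A counterexample can be neither Abelian (Theorem 15) nor finitely generated (Theorem 16), but it can be Abelian by finite (Theorem 17).

Some of the tools are known. Nies and Stephan [13] constructed automatic central extensions from automatic cocycles. The cocycle used here combines terms like those of their extraspecial groups and of an example of Nies and Thomas [14, Example 12]. Lower bounds that count memory states, using languages which omit single words, were given by Jain, Luo and Stephan [9]; see also [8, Theorem 22].

The difficulty is to place such languages in $\mathbf{Pat}(G)$ while keeping this class learnable, since it is closed under translations and products. For instance, if an infinite subgroup and the same subgroup minus one point are both pattern languages, then the subgroup has no tell-tale set. In $\Gamma$, the set of squares omits one point of an infinite coset, and it also has a small fibre elsewhere which reveals the omitted point up to two possibilities. A text can withhold this fibre for arbitrarily long.

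## 2 Preliminaries

A relation on strings is *automatic* if a finite automaton recognises it while reading the padded arguments synchronously. A function is automatic if its graph is. An *automatic presentation* of a group identifies its elements with the members of a regular set in such a way that the group operation $\circ$ is automatic. A group with such a presentation is called automatic.

**Fact 1** (Hodgson [7], Khoussainov and Nerode [10]). *A first-order definition from automatic relations can be effectively turned into an automaton for the defined relation. The output of an automatic function is at most a constant longer than its longest input.*

The identity element is $\varepsilon$, and $[g,h]=g^{-1}h^{-1}gh$. A *pattern* $\pi$ over $G$ is a product of elements of $G$, variables and inverted variables. Its language $L(\pi)$ is the set of its values as the variables range over $G$. Inverted variables count as variable occurrences. By Fact 1, pattern languages over an automatic group are effectively regular, so inclusion between them is decidable.

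The *content* of a sequence over $G\cup\{\#\}$ is the set of group elements in it; the symbol $\#$ is a pause. A *text* for $L$ is an infinite sequence with content $L$. A *sequence from $L$* is a finite sequence whose content is a subset of $L$.

**Definition 2** (Based on [6, 9, 12, 16]). A *learner* has an initial memory and an update function, which maps the current memory and the next datum to a new memory and a hypothesis. Memories are strings over a finite alphabet, and hypotheses are indices in a fixed hypothesis space. Write $\mathrm{mem}(\sigma)$ and $\mathrm{hyp}(\sigma)$ for their values after input $\sigma$.

(a) The learner **Ex**-*learns* a class if, on each text for each member of the class, its hypotheses converge to an index of that member.

(b) It has *$k$-bounded example memory* if its memory consists of its current hypothesis and a set of at most $k$ data seen so far. For $k=0$ it is called *iterative*.

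(c) It is *automatic* if its update function is automatic.

In the positive results below, learners are recursive and hypothesis spaces are uniformly recursive. As in [8], the iterative learners use *class-preserving* spaces, which contain exactly the languages of the class, possibly with repetitions. The negative results require none of these conditions.

A *tell-tale set* for $L$ in a class $\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$.

**Fact 3** (Angluin [1]; Hölzl, Jain and Stephan [8, Theorem 8]). *For an automatic group $G$, the class $\mathbf{Pat}(G)$ is **Ex**-learnable iff each of its members has a tell-tale set.*

**Lemma 4** (Blum and Blum [3]). *If a learner, recursive or not, **Ex**-learns $L$, then there is a sequence $\sigma$ from $L$ with $\mathrm{hyp}(\sigma\tau)=\mathrm{hyp}(\sigma)$ for every sequence $\tau$ from $L$.*

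Such a $\sigma$ is called a *locking sequence* for $L$.

## 3 A group of nilpotency class two

Let $\mathbb F=\{0,1\}$ be the field with two elements. Let $E$ be the vector space of finitely supported infinite sequences over $\mathbb F$, with $\langle a,b\rangle=\sum_i a(i)b(i)$. Put

$$V=\mathbb F^3\times E^3\times E,\qquad W=\mathbb F^3\times E\times\mathbb F.$$

Elements of $\mathbb F^3$ are also written as strings of three bits. For $v=(t,a,b)$ and $v'=(t',a',b')$ in $V$, define

$$\mu(v,v')=\Bigl(\bigl(t_1(t_1'+t_3'),\ t_2(t_2'+t_3'),\ t_3t_3'\bigr),\ \ \sum_{i=1}^3t_ia_i',\ \ \langle a_1,b'\rangle\Bigr)\in W.$$

Let $\Gamma$ be the set $V\times W$ with the operation

$$(v,w)\circ(v',w')=(v+v',\ w+w'+\mu(v,v')).$$

Identify $W$ with $\{0\}\times W$, on which $\circ$ is addition. Finally, put $q(v)=\mu(v,v)$ and $\beta(v,v')=\mu(v,v')+\mu(v',v)$. Explicitly,

$$q(v)=\Bigl(\bigl(t_1(1+t_3),\ t_2(1+t_3),\ t_3\bigr),\ \ \sum_i t_ia_i,\ \ \langle a_1,b\rangle\Bigr),\tag{1}$$

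$$\beta(v,v')=\Bigl(\bigl(t_1t_3'+t_1't_3,\ t_2t_3'+t_2't_3,\ 0\bigr),\ \ \sum_i(t_ia_i'+t_i'a_i),\ \ \langle a_1,b'\rangle+\langle a_1',b\rangle\Bigr).\tag{2}$$

The map $\beta$ is symmetric and bilinear, $\beta(v,v)=0$, and $q(v+v')=q(v)+q(v')+\beta(v,v')$.

**Proposition 5.** *$\Gamma$ is an automatic group of nilpotency class two and exponent four. The subgroup $W$ is central, and*

$$(v,w)^2=q(v),\qquad[(v,w),(v',w')]=\beta(v,v').$$

**Proof.** Bilinearity of $\mu$ gives associativity and centrality of $W$. The identity is $(0,0)$, and the inverse of $(v,w)$ is $(v,w+q(v))$. The two formulas follow by multiplying out, and they give the class and the exponent.

An element of $\Gamma$ consists of seven bits and five members of $E$. Write the bits in the first symbol, followed by the five sequences on parallel tracks, with trailing zero columns deleted. To check a product, an automaton remembers the first symbols, checks linear equations column by column, and keeps one bit for the inner product. □

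The following notation is used throughout Sections 3 to 5. Let $\mathrm{pr}\colon W\to\mathbb F^3$ be the first projection, and put

$$c=(000,0,1),\qquad d=(100,0,1),\qquad Q=\{000,100,010,110,001\}.$$

Let $S=q(V)$ be the set of squares and let $C$ be the set of all values of $\beta$. For finite $U\subseteq V$, let $B(U)$ be the subspace $\sum_{u\in U}\beta(u,V)$ of $W$. Fix a nonzero $e_0\in E$ and let

$$u_1=(000,(0,0,0),e_0),\quad u_2=(010,(e_0,0,0),0),\quad u_3=(001,(e_0,0,0),0).$$

**Proposition 6.** *The following hold.*

(a) $S=\{0,c\}\cup\Bigl(\bigl((Q\setminus\{000\})\times E\times\mathbb F\bigr)\setminus\{d\}\Bigr)$.

(b) $\beta(u_1,V)=\{0,c\}$ *and* $\beta(u_2,V)=\{000,010\}\times E\times\mathbb F$.

(c) $C=\beta(u_3,V)=\{000,100,010,110\}\times E\times\mathbb F$.

(d) $S+S=S+C=W$.

**Proof.** The first component of (1) is $t$ if $t_3=0$, and it is $001$ otherwise. For $t=000$, the values of $q$ are $0$ and $c$. For $t=100$, the last two components are $(a_1,\langle a_1,b\rangle)$, which take every value except $(0,1)$. For every other $t$, one of $t_2,t_3$ equals $1$. Then $a_1$ and $b$ can set the last component arbitrarily, after which $a_2$ or $a_3$ can set the middle component arbitrarily. This proves (a).

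By (2),

$$\begin{aligned}
\beta(u_1,v')&=(000,\ 0,\ \langle a_1',e_0\rangle),\\
\beta(u_2,v')&=((0,t_3',0),\ a_2'+t_1'e_0,\ \langle e_0,b'\rangle),\\
\beta(u_3,v')&=((t_1',t_2',0),\ a_3'+t_1'e_0,\ \langle e_0,b'\rangle).
\end{aligned}$$

This gives (b). It also gives (c), since the third bit of the first component of (2) is always $0$.

For (d), note that $S$ contains $\{010,001\}\times E\times\mathbb F$. Both $\mathrm{pr}(S)$ and $\mathrm{pr}(C)$ contain the plane $\{000,100,010,110\}$, whose two cosets are represented by $010$ and $001$. □

The next proof follows the classical reduction of symmetric bilinear forms in characteristic two.

**Proposition 7.** *Every pattern language over $\Gamma$ is either $\Gamma$ or of the form $g\circ Y$, where $g\in\Gamma$ and $Y$ is $W$, $B(U)$ or $S+B(U)$ for some finite $U\subseteq V$.*

**Proof.** Since commutators are central, any pattern can be rearranged, without changing its values, as

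$$g\circ x_1^{n_1}\cdots x_r^{n_r}\circ\prod_{i<j}[x_i,x_j]^{k_{ij}}\circ\prod_i[g_i,x_i]$$

with constants $g,g_i$. Suppose that some $n_i$ is odd. Set the other variables to $\varepsilon$. By Proposition 5, the value at $x_i=(v,w)$ is $g\circ(v,w+f(v))$ for some function $f\colon V\to W$. These values exhaust $\Gamma$.

If all $n_i$ are even, the language is $g\circ P(V^r)$ for a function of the form

$$P(v_1,\dots,v_r)=w+\sum_i k_iq(v_i)+\sum_{i<j}k_{ij}\beta(v_i,v_j)+\sum_i\beta(s_i,v_i),\tag{3}$$

where $w\in W$, $s_i\in V$ and $k_i,k_{ij}\in\mathbb F$. It is shown by induction on $r$ that the range of such a function is a translate of a sum of some copies of $S$, some copies of $C$ and one $B(U)$. If all $k_i$ and $k_{ij}$ vanish, the range is $w+B(\{s_1,\dots,s_r\})$.

Suppose that some $k_i$ is $1$, say $k_1=1$. With $y=s_1+\sum_{j>1}k_{1j}v_j$, the terms involving $v_1$ are

$$q(v_1)+\beta(y,v_1)=q(v_1+y)+q(y).$$

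Take $v_1+y$ as a new variable in place of $v_1$. Since $q(y)$ expands into the form (3), the range of $P$ is $S$ plus the range of a function (3) in $v_2,\dots,v_r$.

In the remaining case, all $k_i$ vanish and, say, $k_{12}=1$. Put $y_i=s_i+\sum_{j>2}k_{ij}v_j$ for $i=1,2$. The terms involving $v_1$ or $v_2$ are

$$\beta(v_1,v_2)+\beta(y_1,v_1)+\beta(y_2,v_2)=\beta(v_1+y_2,\ v_2+y_1)+\beta(y_1,y_2).$$

After the corresponding change of variables, the range of $P$ is $C$ plus the range of a function (3) in $v_3,\dots,v_r$. This completes the induction.

By Proposition 6(c), copies of $C$ can be absorbed into $B(U)$. By Proposition 6(d), two or more copies of $S$ give $W$. □

## 4 Learning all patterns

Call a nonempty $Y\subseteq W$ *balanced* if $|\mathrm{pr}(Y)|$ is even and the cardinality of $\{\gamma\in\mathbb F:(z,e,\gamma)\in Y\}$ is the same for all $(z,e)\in\mathrm{pr}(Y)\times E$. This cardinality is the *multiplicity* of $Y$. Translates of balanced sets by elements of $W$ are balanced.

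**Proposition 8.** *Each set $Y$ in Proposition 7 is of one of the following types:*

(i) *a finite subspace of $\ker(\mathrm{pr})$;*

(ii) *$S+B$ for a finite subspace $B$ of $\ker(\mathrm{pr})$;*

(iii) *a balanced set.*

*The type is determined by $|\mathrm{pr}(Y)|$, which is $1$, $5$ and even, respectively.*

**Proof.** The set $W$ is balanced. Let $B=B(U)$. If all members $(t,a,b)$ of $U$ have $t=000$, then (2) shows that $B$ is a finite subspace of $\ker(\mathrm{pr})$. So $B$ has type (i) and $S+B$ has type (ii).

Now suppose that $U$ contains some $(t,a,b)$ with $t\ne000$. Then $\mathrm{pr}(B)$ is a nonzero subspace: in (2), take $t'=100$ if $t_3=1$, and $t'=001$ otherwise. Taking $t'=000$ shows that, for every $e\in E$, the space $B$ contains some $(000,e,\gamma)$. Hence deleting the last component maps $B$ linearly onto $\mathrm{pr}(B)\times E$, so $B$ is balanced.

For each $z\in Q$, the set $S$ contains both $(z,e,0)$ and $(z,e,1)$ for some $e$. Adding the members of $B$ just found gives $Q\times E\times\mathbb F\subseteq S+B$. Therefore $S+B=(Q+\mathrm{pr}(B))\times E\times\mathbb F$. This set is balanced, because $Q+\mathrm{pr}(B)$ is a union of cosets of a nonzero subspace. □

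**Theorem 9.** *$\mathbf{Pat}(\Gamma)$ is **Ex**-learnable.*

**Proof.** By Fact 3, it suffices to find tell-tale sets. Every pattern language other than $\Gamma$ lies in one coset of $W$. So two elements from different cosets form a tell-tale set for $\Gamma$.

Left translations permute $\mathbf{Pat}(\Gamma)$. It therefore remains to treat the sets $Y$ of Proposition 8. Every pattern language contained in such a $Y$ has the form $w+Y'$, with $w\in W$ and $Y'$ again of one of the three types.

If $Y$ has type (i), then it is finite and is its own tell-tale set.

If $Y$ has type (iii), let $D=Y\cap(\mathbb F^3\times\{0\}\times\mathbb F)$. Suppose that $D\subseteq w+Y'\subseteq Y$. Then $\mathrm{pr}(w+Y')=\mathrm{pr}(Y)$, so $w+Y'$ is balanced. Since it contains $D$, it has the same multiplicity as $Y$. Thus $w+Y'=Y$.

If $Y=S+B$ has type (ii), let $K=Y\cap\ker(\mathrm{pr})=B+\{0,c\}$ and

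$$D=K\ \cup\ \bigl(Y\cap(d+K)\bigr)\ \cup\ \bigl(Q\times\{0\}\times\{0\}\bigr).$$

This is a finite subset of $Y$. Suppose that $D\subseteq w+Y'\subseteq Y$. Then $\mathrm{pr}(w+Y')=Q$, so $Y'$ has type (ii) and $\mathrm{pr}(w)+Q=Q$. As $|Q|$ is odd, $\mathrm{pr}(w)=000$. Since $0\in Y'$, it follows that $w\in K$.

Now let $y\in Y\setminus D$. Then $\mathrm{pr}(y+w)\in Q\setminus\{000\}$ and $y+w\ne d$. By Proposition 6(a), $y+w\in S\subseteq Y'$, that is, $y\in w+Y'$. Thus $w+Y'=Y$ in this case too. □

## 5 The memory needed for few variable occurrences

Let $L_0=\beta(u_2,V)$ and

$$L=d+L_0=\{100,110\}\times E\times\mathbb F.$$

Note that $c\in L_0$. For $y\in L$, put $S_y=y+d+S$ and $S_y^+=S_y\cup\{y\}$.

**Proposition 10.** *For all $y\in L$, the languages $L_0$, $L$ and $S_y$ are in $\mathbf{Pat}_2(\Gamma)$, and $S_y^+$ is in $\mathbf{Pat}_4(\Gamma)$. Furthermore, $L\setminus S_y=\{y\}$ and $S_y^+=S_{y+c}^+$.*

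**Proof.** Proposition 6(a) gives $L\setminus S=\{d\}$ and $S\cup\{d\}=S+\{0,c\}$. Translation by $y+d\in L_0$ preserves $L$. Hence $L\setminus S_y=\{y\}$ and $S_y^+=S_y+\{0,c\}=S_{y+c}^+$. With $g_i=(u_i,0)\in\Gamma$, the four languages are generated by

$$[g_2,x_1],\qquad d\circ[g_2,x_1],\qquad(y+d)\circ x_1^2,\qquad(y+d)\circ x_1^2\circ[g_1,x_2].\qquad\square$$

The lower bounds use the following observation. If $\mathrm{mem}(\sigma)=\mathrm{mem}(\tau)$, then the learner outputs the same hypotheses while reading a continuation $T$ of $\sigma$ or of $\tau$. So $\sigma T$ and $\tau T$ cannot be texts for two different languages that it learns.

**Theorem 11.** *Suppose a learner **Ex**-learns $\mathbf{Pat}_4(\Gamma)$. If $\sigma$ and $\tau$ are sequences from $L$ with $\mathrm{mem}(\sigma)=\mathrm{mem}(\tau)$, then $\mathrm{content}(\sigma)=\mathrm{content}(\tau)$.*

**Proof.** Otherwise, by symmetry, some $y\in L$ occurs in $\tau$ but not in $\sigma$. Let $T$ be a text for $S_y$. Since $L\setminus\{y\}\subseteq S_y$, the sequence $\sigma T$ is a text for $S_y$, whereas $\tau T$ is a text for $S_y^+$. This contradicts the observation. □

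The next proof uses only the languages $S_y$. It compares $S_y$ with $S_{y+c}$ and presents the data in two rounds: a learner that forgets much of the first round must remember much of the second.

**Theorem 12.** *Suppose a learner **Ex**-learns $\mathbf{Pat}_2(\Gamma)$. Let $\sigma$ be a sequence from $L$. Let $R\subseteq L$ be a set of $r$ elements such that $R$, $R+c$ and $\mathrm{content}(\sigma)$ are pairwise disjoint. Let $m_j$ be the number of values of $\mathrm{mem}(\sigma\tau)$, where $\tau$ ranges over the sequences of length $j$ from $R\cup(R+c)$. Then, for $1\le n\le r$,*

$$m_n\cdot m_{2n}\ \ge\ \Bigl(\frac r{8n}\Bigr)^n.$$

**Proof.** Say that two sequences from $L$ *conflict* if, for some $y$, the first contains $y+c$ but not $y$, and the second contains $y$ but not $y+c$. Appending a text for $S_y^+\setminus\{y,y+c\}$ turns them into texts for $S_y$ and $S_{y+c}$, respectively. So conflicting sequences lead to different memories.

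Regard each finite set as a sequence, listed in a fixed order. There is a family $\mathcal X$ of at least $\binom rn/m_n$ subsets of $R$ of size $n$ on which $\mathrm{mem}(\sigma X)$ is constant. Let $R'=\bigcup\mathcal X$ and $k=|R'|$. Then

$$m_n\binom kn\ge\binom rn\ge\Bigl(\frac rn\Bigr)^n.\tag{4}$$

Fix $X_0\in\mathcal X$, and let $Y$ and $Y'$ be different $n$-element subsets of $R'\setminus X_0$. Choose $y\in Y\setminus Y'$, and then $X\in\mathcal X$ with $y\in X$. The sequences $\sigma X_0(Y+c)$ and $\sigma X(Y'+c)$ conflict. Hence

$$\mathrm{mem}(\sigma X_0(Y+c))\ne\mathrm{mem}(\sigma X(Y'+c))=\mathrm{mem}(\sigma X_0(Y'+c)).$$

It follows that $m_{2n}\ge\binom{k-n}n$. If $k\ge3n$, then

$$\binom kn=\binom{k-n}n\prod_{i=0}^{n-1}\frac{k-i}{k-n-i}\le2^nm_{2n}.$$

If $k<3n$, then $\binom kn\le 2^k\le8^nm_{2n}$. In both cases (4) gives the claim. □

To convert this into a bound on the size of the memory, one needs many short elements of $L$.

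**Proposition 13.** *For each automatic presentation of $\Gamma$ there is a constant $\kappa$ with the following property. For every $\ell\ge1$ there is a set $R_\ell\subseteq L$ of size $2^\ell$, disjoint from $R_\ell+c$, such that all elements of $R_\ell\cup(R_\ell+c)$ have length at most $\kappa\ell$.*

**Proof.** The subspace $L_0$ is an infinite regular set. By the pumping lemma and Fact 1, there is a constant $s$ such that any $s$ consecutive natural numbers include the length of a member of $L_0$, and such that $|g\circ h|\le\max(|g|,|h|)+s$ for all $g,h$.

Let $K_0=\{0,c\}$. Given the finite subspace $K_j\subseteq L_0$, let $\lambda_j$ be the greatest length of its elements. Choose $g\in L_0$ with $\lambda_j<|g|\le\lambda_j+s$, and put $K_{j+1}=K_j+\{0,g\}$. By induction, $|K_j|=2^{j+1}$ and $\lambda_j\le\lambda_0+2sj$. Let $R_\ell$ contain one element from each pair $\{y,y+c\}$ in $d+K_\ell$. □

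Apply Theorem 12 with $R=R_\ell$ and empty $\sigma$. For $1\le n\le2^\ell$ it gives

$$\log_2m_n+\log_2m_{2n}\ge n(\ell-\log_2(8n)).\tag{5}$$

One of the two terms on the left is at least half of the right side. This is the bound stated in the introduction.

**Theorem 14.** *In any automatic presentation of $\Gamma$ and for any hypothesis space, $\mathbf{Pat}_2(\Gamma)$ has*

(a) *no **Ex**-learner with $k$-bounded example memory, for any $k\ge0$, and in particular no iterative one;*

(b) *no automatic **Ex**-learner.*

*The same therefore holds for the **Ex**-learnable class $\mathbf{Pat}(\Gamma)$.*

**Proof.** (a) Suppose there is such a learner, and let $\sigma$ be a locking sequence for $L$. Since $L$ is infinite, there are sets $R$ as in Theorem 12 of every size $r$. On extensions of $\sigma$ from $L$, only the stored examples can change. Thus $m_j\le(2r+|\sigma|+1)^k$ for all $j$. With $n=2k+1$, Theorem 12 gives

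$$(2r+|\sigma|+1)^{2k}\ge\Bigl(\frac r{8n}\Bigr)^{2k+1},$$

which fails for large $r$.

(b) By Fact 1, the memory of an automatic learner has length $O(\ell+n)$ after at most $2n$ data of length at most $\kappa\ell$. So the left side of (5) is at most $\kappa'(\ell+n)$, for a constant $\kappa'$ independent of $\ell$ and $n$. Fixing $n>\kappa'$ and letting $\ell$ grow contradicts (5). □

## 6 Abelian and finitely generated groups

This section first gives two cases in which the question has a positive answer. In both proofs the memory converges and effectively determines a pattern. One can then use the memory itself as an index of the language of that pattern, and let all other strings denote $G$. This makes the learner iterative with a class-preserving hypothesis space.

**Theorem 15.** *Let $G$ be an Abelian automatic group. If $\mathbf{Pat}(G)$ is **Ex**-learnable, then it has an iterative **Ex**-learner.*

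**Proof.** Write $G$ additively. By [8, Proposition 14], the pattern languages are the sets $g+mG$ with $g\in G$ and $m\ge0$. For $m,n\ge1$, Bézout's identity gives $mG+nG=\gcd(m,n)G$ and $mG\cap nG=\mathrm{lcm}(m,n)G$.

Suppose first that the learner knows an element $g$ of the target $g+mG$ and some $n\ge1$ with $nG\subseteq mG$. It stores $g$ and a number $k$, initially $n$, and conjectures $g+kG$. On datum $x$, it replaces $k$ by the greatest divisor $k'$ of $k$ with $x-g\in k'G$. By the intersection formula, $k$ converges to the greatest divisor of $n$ with $mG\subseteq kG$. Since $mG=\gcd(m,n)G$, the limit is a multiple of $\gcd(m,n)$, and so it satisfies $kG=mG$. This settles the case of finite exponent, where $n$ can be taken to be the exponent.

Now assume that $G$ does not have finite exponent. Then $nG$ is infinite for all $n\ge1$. Fix a tell-tale set $D$ for $G$. For $n\ge1$, let $D_n\subseteq nG$ consist of

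- the elements of $nD$,
- a nonzero element of $nG$, and
- an element of $nG\setminus pnG$ for each prime $p\mid n$ with $pnG\ne nG$.

By Fact 1, such a set can be computed from $n$.

It is claimed that $D_n\subseteq mG$ implies $nG\subseteq mG$. Indeed, $m\ne0$ and $D_n\subseteq snG$, where $sn=\mathrm{lcm}(m,n)$. Suppose that $snG\ne nG$. Then $pnG\ne nG$ for some prime $p\mid s$. Since $D_n\subseteq pnG$, the prime $p$ does not divide $n$. So $nD\subseteq pG$ implies $D\subseteq pG$. As $D$ is a tell-tale set, $pG=G$, which contradicts $pnG\ne nG$. Hence $nG=snG\subseteq mG$.

The learner stores the first datum $g$ and the set $X$ of all differences $x-g$ observed, and conjectures $\{g\}$. As soon as $D_n\subseteq X$ for some $n$ with $1\le n\le|X|$, it switches to the procedure above with this $n$, first processing the stored data. If the target is a singleton, the switch never happens and the memory converges. If the target is $g+mG$ with $m\ge1$, the switch happens at the latest when $D_m\subseteq X$ and $|X|\ge m$. The claim then ensures success. □

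The next proof extends the ideas of [8, Theorems 16 and 18].

**Theorem 16.** *Let $G$ be a finitely generated automatic group. If $\mathbf{Pat}(G)$ is **Ex**-learnable, then it has an iterative **Ex**-learner. For a suitable presentation of $G$, this learner is also automatic.*

**Proof.** The finite case is immediate, so let $G$ be infinite. By Oliver and Thomas [15], $G$ has an Abelian subgroup of finite index. Hence it has a finitely generated free Abelian normal subgroup $A$ of some finite index $k$.

*The subgroup $A$ is central.* Otherwise $B=[A,G]$ is an infinite subgroup of $A$, generated by finitely many commutators $[a_i,g_i]$ with $a_i\in A$. Let $F$ be the language of $\prod_i[a_i,x_i][a_i,y_i]^{-1}$. It is finite, because $[a_i,x]$ depends only on $xA$. It lies in $B$ and contains $\varepsilon$, the generators and their inverses. So the $n$-fold products $F\cdots F$ are finite pattern languages which ascend to $B$.

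The language $F'$ of $\prod_i[x_i^k,g_i]$ also lies in $B$. Substituting powers of $a_i$ for $x_i$ shows that it contains all $k$-th powers of elements of $B$, and these form a subgroup of finite index in $B$. Thus $B=F'F\cdots F$ for sufficiently many factors. So $B$ is a pattern language without a tell-tale set, contrary to Fact 3.

*The presentation.* By Schur's theorem, a group whose centre has finite index has a finite commutator subgroup $G'$. So for some $r\ge1$ there is an epimorphism $h\colon G\to\mathbb Z^r$ with finite kernel $N\supseteq G'$. The map $x\mapsto(xA,h(x))$ embeds $G$ into $G/A\times\mathbb Z^r$, and its image contains $\{A\}\times k\mathbb Z^r$. The image is therefore defined by congruences. Binary notation gives an automatic presentation in which $h$ and the comparison of integers are automatic.

*The patterns.* Permuting or inverting variables, and replacing $x_i$ by $x_ix_j^{\pm1}$ for $j\ne i$, preserve the language of a pattern. By Euclid's algorithm, one may thus assume that $x_1$ has exponent sum $e\ge0$ and that all other exponent sums vanish. The pattern can then be written as $gx_1^e\rho$, where $g\in G$, all exponent sums of $\rho$ vanish, and $\rho(\varepsilon,\dots,\varepsilon)=\varepsilon$.

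Such a $\rho$ takes its values in $G'$ and depends only on the cosets of its arguments modulo $A$. So the language is determined by $g$, $e$ and the set of pairs

$$\{(x_1A,\ \rho(x_1,x_2,\dots)):x_1,x_2,\ldots\in G\}\subseteq G/A\times G'.$$

There are finitely many such sets, so a fixed finite list $\rho_1,\dots,\rho_s$ suffices. Put $A^e=\{a^e:a\in A\}$. The language $H=L(gx_1^e\rho_j)$ satisfies

$$g\in H,\qquad HA^e=H,\qquad h(H)=h(g)+e\mathbb Z^r,$$

and $g$ can be replaced by any member of $gA^e$.

*The learner.* It stores the first datum $g_0$ and the set $D$ of the $|N|(2k+1)^r$ least data seen, or all of them if there are fewer. Data are ordered first by $\|h(x)-h(g_0)\|_\infty$ and then length-lexicographically. This update is automatic. The memory converges, because each element has finitely many predecessors.

The memory $(g_0,D)$ is interpreted as follows. Let $e'$ be the greatest common divisor of all coordinates of the vectors $h(x)-h(g_0)$ with $x\in D$, or $0$ if they all vanish. The *candidates* are those languages $L(g'x_1^{e'}\rho_j)$, with $g'\in D$ and $j\le s$, which contain $D$. The memory denotes the least candidate under inclusion if there is one, and $G$ otherwise. This interpretation is effective by Fact 1.

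On a text for $H$, the final $D$ contains every $x\in H$ with $\|h(x)-h(g_0)\|_\infty\le ke$, since there are at most $|N|(2k+1)^r$ of them. Hence $e'=e$. As $h(A^e)\supseteq ke\mathbb Z^r$, also $DA^e=H$. In particular $D$ meets $gA^e$, so $H$ is a candidate. Every candidate contains $DA^e=H$, so the final memory denotes $H$.

Finally, any two automatic presentations of a finitely generated group are recursively isomorphic. So an iterative learner exists in each of them. □

Theorem 15 does not extend to groups with an Abelian subgroup of finite index.

**Theorem 17.** *The group $\overline\Gamma=\Gamma/\{0,c\}$ is automatic and has an Abelian subgroup of index eight. The class $\mathbf{Pat}(\overline\Gamma)$ is **Ex**-learnable but has no iterative **Ex**-learner.*

**Proof.** An automatic presentation is obtained by deleting the last component of $W$. By (2), the elements with $t=000$ form an Abelian subgroup of $\overline\Gamma$, and it has index eight.

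By Proposition 6(b), $\{0,c\}$ is a pattern language over $\Gamma$. Pattern languages are closed under products, so the preimage of each member of $\mathbf{Pat}(\overline\Gamma)$ is in $\mathbf{Pat}(\Gamma)$. The image of a tell-tale set for this preimage is a tell-tale set for the given member. Theorem 9 and Fact 3 therefore give learnability.

The image $\overline{L}_0=\{000,010\}\times E$ of $L_0$ is a pattern language. For $e\in E$ and $u=(000,(0,e,0),0)$, equation (2) gives $\beta(u,V)=\{0,(000,e,0)\}$. Add finitely many of these subspaces to $S$ and pass to the quotient. This shows that

$$H(K)=(\{000\}\times K)\ \cup\ ((Q\setminus\{000\})\times E)$$

is a pattern language for every finite subspace $K$ of $E$.

Suppose there is an iterative learner, and let $\sigma$ be a locking sequence for $\overline L_0$. Choose finite subspaces $K\subsetneq K'$ with $\mathrm{content}(\sigma)\subseteq H(K)$. Let $\tau$ list $\{000\}\times K'\subseteq\overline L_0$, and let $T$ be a text for $H(K)$. Then $\mathrm{mem}(\sigma)=\mathrm{mem}(\sigma\tau)$. However, $\sigma T$ and $\sigma\tau T$ are texts for the different languages $H(K)$ and $H(K')$, a contradiction. □

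## 7 Conclusion and Future Work

| Automatic groups $G$ | Does **Ex**-learnability of $\mathbf{Pat}(G)$ imply iterative learnability? | Theorems |
|---|---|---|
| Abelian | Yes | 15 |
| Finitely generated | Yes | 16 |
| Abelian by finite | No | 17 |
| Nilpotent of class two | No, not even of the subclass $\mathbf{Pat}_2(G)$ | 9, 14 |

**Table 1.** The question of Hölzl, Jain and Stephan for four kinds of automatic groups.

Table 1 collects the answers to the question from [8]. In addition, Theorem 11 shows that the general learner of [8] cannot be replaced by one that retains less than the set of data seen, on inputs from one infinite pattern language over $\Gamma$.

Two questions are left open. First, is there an automatic group with learnable pattern languages for which two variable occurrences already force a learner to remember the exact content, as four do in Theorem 11? Second, a feedback learner [4, 12] is an iterative learner that may ask whether a chosen element has appeared earlier, and the lower bounds of Section 5 do not apply to it. Does one such query per datum suffice to learn $\mathbf{Pat}(G)$ whenever $G$ is automatic and the class is **Ex**-learnable?
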